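# An O(1/k) complexity bound for alternating direction methods on second-order least-squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bai and Scheinberg proposed an alternating direction method of multipliers and an alternating linearization method for minimizing sums of squares of quadratic functions over a convex set. They proved that both methods approach stationarity at the rate $O(1/\sqrt k)$. We show that the same methods have the worst-case rate $O(1/k)$ when the iterates are bounded and the constraints are polynomial. The bound is nonasymptotic, and its constant depends on the coefficients of the problem only through a Lipschitz constant and a radius. For $m$ equations in $n\ge 2m$ unknowns over a ball, the remaining factor is $(n/m)^{O(m)}$. We prove that the rate $1/k$ and the form of this factor are both optimal for these methods. The rate $O(1/k)$ extends to all polynomial objectives, and a rate better than $O(1/\sqrt k)$ holds for every objective with more than $n$ continuous derivatives.

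**Keywords:** Alternating direction method, alternating linearization, iteration complexity, quartic optimization, quantitative Sard theorem.

## 1 Introduction

A system of quadratic equations may have no solution in a given convex set $\mathcal X\subseteq\mathbb R^n$, and it is then natural to minimize the squared residuals. This gives the *second-order least-squares problem*

$$\min_{x\in\mathcal X}\ F(x)=\sum_{i=1}^m r_i(x)^2+q(x),\qquad r_i(x)=x^TM_ix+p_i^Tx-c_i, \tag{1.1}$$

where $q$ is a convex quadratic regularizer, possibly zero.

**Example 1.1. Risk parity.** Let $\Sigma$ be a covariance matrix and let $\mathcal G_1,\dots,\mathcal G_m$ be groups of assets. The group risk parity model of [2] has the residuals
$$r_j(x,\theta)=\sum_{i\in\mathcal G_j}x_i(\Sigma x)_i-\theta .$$
Its feasible set is the polyhedron given by a budget equation and bounds on the weights. Ordinary risk parity has one asset in each group.

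Bai and Scheinberg [2] split the variable in (1.1) into two copies, so that the objective is convex in each. They analyze an alternating direction method of multipliers (ADMM) and an alternating linearization method (ALM), both of which solve only convex subproblems. Let $L$ be the Lipschitz constant of the gradients and $\Delta$ the initial gap, and take proximal parameters of order $1/L$. Theorems 3.2 and 4.1 of [2] show that each method finds an $\epsilon$-stationary point within $O(L\Delta/\epsilon^2)$ iterations.

We improve the exponent in both theorems for problem (1.1), without changing the methods. Suppose that the iterates lie in a ball of radius $R$. We prove that **all but**

$$O\!\left(K\,\frac{LR}{\epsilon}\right) \tag{1.2}$$

**of the iterates are $\epsilon$-stationary.** The explicit number $K$ depends only on $n$, $m$ and the size of the description of $\mathcal X$. If $\mathcal X$ is an affine space or a ball, then $K=(n/m)^{O(m)}$ for $n\ge2m$, and $K=2^{O(n)}$ for every $m$. We need no error bound, no nondegeneracy of the solutions, and no solvability of the equations.

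We also construct problems on which both methods need $(n/m)^{\Omega(m)}LR/\epsilon$ iterations. The same construction shows that no exponent below $2$ is possible with a constant polynomial in both $n$ and $m$.

The global bounds known for nonconvex ADMM have order $\epsilon^{-2}$; see [17, 16] and the recent work [12]. Faster *asymptotic* rates follow from the Kurdyka–Łojasiewicz inequality [1]. Josz [11] obtains the best-iterate rate $o(1/k)$ for the gradient method on a definable function, and Lin, Yang, Chen and Ma [12, Theorem 3.4] obtain rates of this kind for ADMM. The constants in those results depend on the function or on the trajectory, so they do not bound the work over a class of problems. Indeed, our lower bound shows that $o(1/k)$ fails uniformly even for fixed $n$, $m$, $L$ and $R$. To our knowledge, (1.2) is the first uniform bound with an exponent below $2$ for either method on (1.1).

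Other algorithms reach the exponents $3/2$ and $4/3$ by using higher smoothness [14, 4, 8]; see also [7]. Our argument lowers these exponents as well for the regularization methods of [14, 4], again at the price of the factor $K$. We make no claim of superiority over exact algebraic algorithms such as [6].

The main tool is a bound on the set of values that $F$ takes at nearly stationary points. Bounds of this kind are due to Yomdin [18, 19]. We prove ours by following a curve of points of small gradient, as D'Acunto and Kurdyka [5] do to bound the length of continuous gradient trajectories. Their constants are exponential in $n$. That few quadratics lead to polynomial complexity is known for Betti numbers, sampling and algebraic degree [3, 6, 15]. Our contributions are a covering theorem with this polynomial dependence and with constraints, its use to count the steps of ADMM and ALM, and the matching lower bound.

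Section 2 contains the covering theorem and the counting argument. Sections 3 and 4 treat ADMM and ALM. The lower bounds are in Section 5, and Section 6 concludes.

## 2 Two-block problems and their nearly stationary values

### 2.1 Notation and preliminaries

Let $\mathcal X$ be nonempty, closed and convex, with normal cone $N_{\mathcal X}(x)$. We measure stationarity by
$$s(x)=\operatorname{dist}\big(-\nabla F(x),N_{\mathcal X}(x)\big),\qquad x\in\mathcal X,$$
and call $x$ *$\epsilon$-stationary* if $s(x)\le\epsilon$. Such a point satisfies $\langle\nabla F(x),x'-x\rangle\ge-\epsilon\|x'-x\|$ for all $x'\in\mathcal X$, which is the criterion of [2, (4.21)].

As in [2], the objective is the diagonal $F(x)=F(x,x)$ of a continuously differentiable function of two blocks, with partial gradients $\nabla_1F$ and $\nabla_2F$. Both methods produce iterates $x^k,y^k$, starting from $x^0=y^0\in\mathcal X$.

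**Assumption 2.1.**

- **Blockwise convexity.** $F(\cdot,y)$ is convex on $\mathcal X$ for each $y$, and $F(x,\cdot)$ is convex for each $x\in\mathcal X$.
- **Bounded iterates.** All $x^k$ and $y^k$ lie in a closed ball $\mathcal B$ of radius $R$.
- **Lipschitz gradients.** For $i=1,2$, $x,x'\in\mathcal X\cap\mathcal B$ and $y,y'\in\mathcal B$,
$$\|\nabla_iF(x,y)-\nabla_iF(x',y')\|\le L(\|x-x'\|+\|y-y'\|).$$

When $\mathcal X$ is bounded, the ball can be fixed before the run. This is immediate for ALM, and Lemma 3.2 shows it for ADMM.

**Example 2.1.** For (1.1) we take
$$F(x,y)=\sum_{i=1}^m(x^TM_iy+p_i^Tx-c_i)^2+q(x). \tag{2.1}$$
This function is convex in each block, and its gradient is Lipschitz on bounded sets.

**Assumption 2.2.** The feasible set is
$$\mathcal X=\{x\in\mathcal Y:\ g_1(x)\le0,\dots,g_h(x)\le0\},$$
where $\mathcal Y$ is a polyhedron with $f$ nonempty faces, counting $\mathcal Y$ itself. The $g_j$ are convex polynomials, all negative at some common point of $\mathcal Y$.

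We allow $h=0$. An affine space has $f=1$ and $h=0$, and a ball has $f=h=1$. By Slater's condition,
$$N_{\mathcal X}(x)=N_{\mathcal Y}(x)+\Big\{\sum_{j:\,g_j(x)=0}\pi_j\nabla g_j(x):\ \pi_j\ge0\Big\}. \tag{2.2}$$

We use Sard's theorem, the area formula on curves, and two forms of Bézout's theorem [13].

- A square polynomial system has at most as many isolated complex solutions as the product of its degrees.
- Suppose that the unknowns form two groups of sizes $n_1$ and $n_2$, and that equation $i$ has *bidegree* at most $(d_i,e_i)$, meaning degree at most $d_i$ in the first group and $e_i$ in the second. Then the number of isolated solutions is at most the coefficient of $\sigma^{n_1}\tau^{n_2}$ in $\prod_i(d_i\sigma+e_i\tau)$.

A solution is *nondegenerate* if the Jacobian there is invertible. Every nondegenerate real solution is an isolated complex solution.

### 2.2 Covering the nearly stationary values

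We begin without constraints.

**Lemma 2.1.** *Let $P$ be a polynomial on $\mathbb R^N$, and define $D$ in either of the following cases.*

*(a) $P$ has degree at most $d$, where $d\ge3$, and $D=(2d-3)^N$.*

*(b) $N=n+m$ and $P(x,u)=P_0(x,u)+\sum_{i=1}^mu_iP_i(x)$, where $x\in\mathbb R^n$ and $P_0,\dots,P_m$ have degree at most two. Here*
$$D=4^{2m+1}\binom{n+2m+1}{2m+1}.$$

*Then, for all $\epsilon,R>0$, the set $S=\{P(z):\|z\|\le R,\ \|\nabla P(z)\|\le\epsilon\}$ has Lebesgue measure at most $8ND\epsilon R$.*

*Proof.* Put $\kappa=\epsilon^2/R^2$ and define $T:\mathbb R^{N}\times\mathbb R\to\mathbb R^N$ by
$$T(z,\nu)=\nabla^2P(z)\nabla P(z)+\kappa z-\nu\nabla P(z).$$
By Sard's theorem, $T$ has a regular value $\zeta$ with $\|\zeta\|\le\kappa R/4$. Hence
$$\Gamma=\{(z,\nu):\ T(z,\nu)=\zeta,\ \|z\|<2R,\ \|\nabla P(z)\|<2\epsilon\}$$
is a smooth one-dimensional manifold, possibly empty.

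We first show that $P$ takes almost every value in $S$ on $\Gamma$. Let $\alpha\in S$ be a regular value of $P$. The coercive function
$$H(z)=\|\nabla P(z)\|^2+\kappa\|z\|^2-2\langle\zeta,z\rangle$$
has a minimizer $z$ on $\{P=\alpha\}$. Since $\alpha\in S$, the minimum is at most $5\epsilon^2/2$. Thus
$$\frac{\|\nabla P(z)\|^2}{\epsilon^2}+\frac{\|z\|^2}{R^2}-\frac{\|z\|}{2R}\le\frac52,$$
which gives $\|z\|<2R$ and $\|\nabla P(z)\|<2\epsilon$. The Lagrange condition at $z$ reads $T(z,\nu)=\zeta$ for some $\nu$, so $(z,\nu)\in\Gamma$.

The critical values of $P$ have measure zero. The area formula therefore gives
$$|S|\le\int_\Gamma|dP|\le2\epsilon\sum_{j=1}^N\int_\Gamma|dz_j|
=2\epsilon\sum_{j=1}^N\int_{-2R}^{2R}\#\big(\Gamma\cap\{z_j=t\}\big)\,dt. \tag{2.3}$$
Almost every $t$ is a regular value of $z_j$ on $\Gamma$. For such $t$, each point counted in (2.3) is a nondegenerate solution of
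$$T(z,\nu)=\zeta,\qquad z_j=t. \tag{2.4}$$
It remains to show that (2.4) has at most $D$ nondegenerate solutions.

In case (a), each component of $T$ has degree at most $\max\{2d-3,d\}=2d-3$, and Bézout's theorem applies.

In case (b), introduce $m$ new unknowns $v=P_u(x,u)$, where letter subscripts on $P$ denote partial derivatives. With $\zeta=(\zeta',\zeta'')$, the system becomes
$$\begin{aligned}
P_{xx}P_x+P_{xu}v+\kappa x-\nu P_x&=\zeta',\\
P_{ux}P_x+P_{uu}v+\kappa u-\nu v&=\zeta'',\\
v=P_u,\qquad z_j&=t.
\end{aligned}$$
Nondegeneracy is preserved, since eliminating $dv$ from the linearized system gives the linearization of (2.4).

Take $x$ as the first group of unknowns and $(u,v,\nu)$ as the second, of size $e=2m+1$. The entries of $P_x$, $P_u$, $P_{xx}$, $P_{xu}$ and $P_{uu}$ have bidegrees at most $(1,1)$, $(2,1)$, $(0,1)$, $(1,0)$ and $(0,0)$. So the first $n$ equations have bidegree at most $(1,2)$, and the other $e$ equations have bidegree at most $(2,2)$. The coefficient of $\sigma^n\tau^e$ in $(\sigma+2\tau)^n(2\sigma+2\tau)^e$ is
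$$2^e\sum_{i=0}^{e}2^i\binom ni\binom ei\le4^e\binom{n+e}{e}=D. \qquad\square$$

The bound does not involve the coefficients of $P$. This lets us treat constraints through a Lagrangian, because the multipliers can be rescaled at no cost. Define
$$V(\epsilon)=\{F(x):\ x\in\mathcal X\cap\mathcal B,\ s(x)\le\epsilon\}.$$

**Theorem 2.1.** *Let Assumption 2.2 hold, and let $\mathcal B$ be any ball of radius $R$. In each of the following cases, and for every $\epsilon>0$, the set $V(\epsilon)$ can be covered by $K$ intervals of length $\epsilon R$.*

*(a) $F$ is a polynomial of degree at most $d$, where $d\ge3$, each $g_j$ has degree less than $d$, and*
$$K=40\cdot2^hf\,(n+h+1)\,(2d-3)^{n+h+1}.$$

*(b) $F$ has the form (1.1), each $g_j$ has degree at most two, and, with $\bar m=m+h$,*
$$K=40\cdot2^hf\,(n+\bar m+1)\,4^{2\bar m+1}\binom{n+2\bar m+2}{2\bar m+1}.$$

*Proof.* Classify the $\epsilon$-stationary points $x\in\mathcal X\cap\mathcal B$ by the face of $\mathcal Y$ that contains $x$ in its relative interior and by the active set $I=\{j:g_j(x)=0\}$. There are at most $2^hf$ classes. Fix one.

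Restrict all functions to the affine hull of the face. Use orthonormal coordinates on it, centered at the projection of the center of $\mathcal B$. Each point $x$ of the class then has $\|x\|\le R$. The cone $N_{\mathcal Y}(x)$ is orthogonal to the face, so (2.2) gives multipliers $\pi(x)$ such that, in these coordinates,
$$\Big\|\nabla F(x)+\sum_{j\in I}\pi_j(x)\nabla g_j(x)\Big\|\le\epsilon. \tag{2.5}$$

Take any $J$ points of the class whose objective values are pairwise more than $2\epsilon R$ apart. For a constant $\Lambda>0$, define in case (a)
$$P(x,t,w)=F(x)+\epsilon t+\Lambda\sum_{j\in I}w_jg_j(x),$$
and in case (b)
$$P(x,t,u,w)=q(x)+2\Lambda\langle u,r(x)\rangle-\Lambda^2\|u\|^2+\epsilon t+\Lambda\sum_{j\in I}w_jg_j(x).$$
These polynomials satisfy the corresponding cases of Lemma 2.1. In case (b) the two groups are $(x,t)$ and $(u,w)$, of sizes at most $n+1$ and $\bar m$. Let $N$ and $D$ be the resulting numbers in that lemma.

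Let $x$ be one of the $J$ points and let $|t|\le R$. Put $w=\pi(x)/\Lambda$ and, in case (b), $u=r(x)/\Lambda$. At this point $P=F(x)+\epsilon t$, and the derivatives in $u$ and $w$ vanish. By (2.5), $\|\nabla P\|\le\sqrt2\,\epsilon$. Since $J$ is finite, we can choose $\Lambda$ so large that all these points have norm at most $\sqrt3R$.

As $x$ and $t$ vary, the values of $P$ fill $J$ disjoint intervals of length $2\epsilon R$. Lemma 2.1 gives $2J\epsilon R\le8\sqrt6\,ND\epsilon R$, and hence $J\le10ND$.

Now take a maximal such family. Every value of the class is within $2\epsilon R$ of one of its $J$ values. The values of the class are therefore covered by $4J\le40ND$ intervals of length $\epsilon R$. Summing over the classes completes the proof. □

For (1.1) with quadratic constraints both cases apply, with $d=4$ in (a), and we may use the smaller $K$.

### 2.3 Counting the long steps

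Each method will supply points $z^j\in\mathcal X\cap\mathcal B$, step lengths $\delta_j\in[0,4R]$ and merit values $\Psi_j$. For constants $0<a\le b$ and all $j\ge j_0$, they will satisfy
$$\Psi_{j-1}-\Psi_j\ge a\delta_j^2,\qquad s(z^j)\le b\delta_j,\qquad 0\le\Psi_j-F(z^j)\le a\delta_j^2. \tag{2.6}$$

The usual analysis sums the first inequality over the whole run. We use in addition that a short step can occur only when the merit value is close to a nearly stationary value.

**Lemma 2.2.** *Suppose that (2.6) holds.*

*(a) If $t>0$ and $V(2bt)$ is covered by $J$ intervals of length $\gamma$, then*
$$\#\{j\ge j_0:\ t<\delta_j\le2t\}\le J\Big(5+\frac{\gamma}{at^2}\Big).$$

*(b) In the setting of Theorem 2.1, for every $\epsilon>0$,*
$$\#\{j\ge j_0:\ s(z^j)>\epsilon\}\le\#\{j\ge j_0:\ b\delta_j>\epsilon\}\le\frac{44Kb^2R}{a\epsilon}.$$

*Proof.* If $t<\delta_j\le2t$, then $F(z^j)\in V(2bt)$. Hence $\Psi_j$ lies in one of $J$ intervals of length $\gamma+4at^2$. If $i<j$ are two such indices, then
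$$\Psi_i-\Psi_j\ge\Psi_{j-1}-\Psi_j>at^2.$$
So each interval contains at most $1+(\gamma+4at^2)/(at^2)$ of these values. This proves (a).

For (b), take $J=K$ and $\gamma=2btR$. Only $t<4R$ needs to be considered, and then $5\le20bR/(at)$. The count in (a) is thus at most $22KbR/(at)$. Sum this over $t=2^i\epsilon/b$ for $i=0,1,\dots$. □

## 3 Alternating direction method of multipliers

For $\mu>0$, the augmented Lagrangian of the split problem is
$$\mathcal L_A(x,y;\lambda)=F(x,y)-\langle\lambda,x-y\rangle+\frac1{2\mu}\|x-y\|^2.$$

**Algorithm 1** (ADMM, [2, Algorithm 2]). Given $\mu$, $\lambda^0$ and $x^0=y^0\in\mathcal X$, compute for $k=1,2,\dots$
$$\begin{aligned}
x^k&=\arg\min_{x\in\mathcal X}\mathcal L_A(x,y^{k-1};\lambda^{k-1}),\\
y^k&=\arg\min_{y}\mathcal L_A(x^k,y;\lambda^{k-1}),\\
\lambda^k&=\lambda^{k-1}-(x^k-y^k)/\mu.
\end{aligned}$$

The next lemma is the descent argument of Hong, Luo and Razaviyayn [9] and of [2, Lemma 3.1], with the bounds that (2.6) requires.

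**Lemma 3.1.** *Let Assumption 2.1 hold and let $\mu\le1/(4L)$. Then (2.6) holds for $k\ge2$ with*
$$z^k=x^k,\qquad\Psi_k=\mathcal L_A(x^k,y^k;\lambda^k),\qquad\delta_k=\|x^k-x^{k-1}\|+\|y^k-y^{k-1}\|,$$
*and with $a=1/(6\mu)$ and $b=2/\mu$. If $\lambda^0=-\nabla_2F(x^0,x^0)$, it also holds for $k=1$.*

*Proof.* Write $d^k=x^k-y^k$. Optimality of $y^k$ gives $\lambda^k=-\nabla_2F(x^k,y^k)$ for $k\ge1$. For the indices in the statement, it follows that
$$\|d^k\|=\mu\|\lambda^k-\lambda^{k-1}\|\le\mu L\delta_k\le\delta_k/4. \tag{3.1}$$

Both subproblems are $1/\mu$-strongly convex, and the multiplier update raises $\mathcal L_A$ by $\|d^k\|^2/\mu$. Therefore
$$\Psi_{k-1}-\Psi_k\ge\frac{\|x^k-x^{k-1}\|^2+\|y^k-y^{k-1}\|^2}{2\mu}-\frac{\|d^k\|^2}{\mu}\ge\frac{3\delta_k^2}{16\mu}\ge a\delta_k^2.$$

Next,
$$\Psi_k=F(x^k,y^k)+\langle\nabla_2F(x^k,y^k),d^k\rangle+\frac{\|d^k\|^2}{2\mu}.$$
Smoothness of $F(x^k,\cdot)$ gives $\Psi_k\ge F(x^k)$. Convexity of the same function and (3.1) give $\Psi_k-F(x^k)\le\|d^k\|^2/(2\mu)\le a\delta_k^2$.

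Finally, optimality of $x^k$ and the multiplier update yield
$$\nabla_1F(x^k,y^{k-1})+\nabla_2F(x^k,y^k)+\frac{y^k-y^{k-1}}\mu\in-N_{\mathcal X}(x^k).$$
Comparing with $\nabla F(x^k)=\nabla_1F(x^k,x^k)+\nabla_2F(x^k,x^k)$, we obtain
$$s(x^k)\le\Big(\frac1\mu+L\Big)\|y^k-y^{k-1}\|+2L\|d^k\|\le\frac{2\delta_k}{\mu}. \qquad\square$$

**Theorem 3.1.** *Let Assumption 2.1 hold, let $F$, $\mathcal X$ and $K$ be as in Theorem 2.1, and let $\mu\le1/(4L)$. Then, for every $\epsilon>0$, Algorithm 1 satisfies*
$$\#\{k\ge2:\ s(x^k)>\epsilon\}\le\frac{1056\,KR}{\mu\epsilon}.$$
*In particular, for every $k\ge1$,*
$$\min_{2\le i\le k+1}s(x^i)\le\frac{1056\,KR}{\mu k}.$$

*Proof.* Apply Lemma 2.2(b) with $b^2/a=24/\mu$. If the displayed minimum exceeds $\epsilon$, then the count is at least $k$. This gives the second claim. □

Lemma 2.2(b) also gives $\min_{i\le k}\delta_i=O(1/k)$. This minimum is the quantity $\hat g_k$ that is bounded by $O(1/\sqrt k)$ in [2, Theorem 3.2].

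The points $y^k$ need not be feasible, and the gradient of (2.1) is in general not globally Lipschitz. Nevertheless, for bounded $\mathcal X$, both $R$ and $L$ can be determined in advance.

**Lemma 3.2.** *Suppose that $\mathcal X$ lies in the ball of radius $R/3$ concentric with $\mathcal B$, and that the first and third parts of Assumption 2.1 hold. If $\mu\le1/(4L)$ and $\lambda^0=-\nabla_2F(x^0,x^0)$, then all iterates of Algorithm 1 lie in $\mathcal B$.*

*Proof.* We show by induction that $\|d^k\|\le2R/3$, starting from $d^0=0$. The $y$-subproblem is $1/\mu$-strongly convex, and its gradient at $y=x^k$ is $\nabla_2F(x^k,x^k)-\nabla_2F(x^{k-1},y^{k-1})$. Since $y^{k-1}\in\mathcal B$ by the induction hypothesis,
$$\|d^k\|\le\mu L\big(2\|x^k-x^{k-1}\|+\|d^{k-1}\|\big)\le\frac14\Big(\frac{4R}3+\frac{2R}3\Big)=\frac R2. \qquad\square$$

## 4 Alternating linearization method

ALM keeps one block and linearizes the other. Its two models at a point $z\in\mathcal X$ are
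$$\begin{aligned}
Q^1_\mu(x;z)&=F(x,z)+\langle\nabla_2F(z,z),x-z\rangle+\tfrac1{2\mu}\|x-z\|^2,\\
Q^2_\mu(x;z)&=F(z,x)+\langle\nabla_1F(z,z),x-z\rangle+\tfrac1{2\mu}\|x-z\|^2.
\end{aligned}$$
We list its iterates $y^0,x^1,y^1,\dots$ as one sequence $z^0,z^1,z^2,\dots$.

**Algorithm 2** (ALM, [2, Algorithms 3 and 4]). For $j=1,2,\dots$, use $Q=Q^1$ if $j$ is odd and $Q=Q^2$ if $j$ is even. Compute
$$z^j=\arg\min_{x\in\mathcal X}Q_{\mu_j}(x;z^{j-1}),$$
with $\mu_j$ chosen so that $F(z^j)\le Q_{\mu_j}(z^j;z^{j-1})$.

The parameters may be found by backtracking. The iterates are feasible and their values decrease, so $\mathcal B$ may be any ball that contains the initial level set in $\mathcal X$.

**Lemma 4.1.** *Let Assumption 2.1 hold and let $0<\mu_{\min}\le\mu_j\le\mu_{\max}$. Then (2.6) holds for $j\ge1$ with*
$$\Psi_j=F(z^j),\qquad\delta_j=\|z^j-z^{j-1}\|,\qquad a=\frac1{2\mu_{\max}},\qquad b=3L+\frac1{\mu_{\min}}.$$

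*Proof.* The model is $1/\mu_j$-strongly convex and equals $F(z^{j-1})$ at $z^{j-1}$. As in [2, Lemma 4.1], it follows that
$$F(z^j)\le Q_{\mu_j}(z^j;z^{j-1})\le F(z^{j-1})-\frac{\delta_j^2}{2\mu_j}.$$
The gradient of the model at $z^j$ belongs to $-N_{\mathcal X}(z^j)$. It differs from $\nabla F(z^j)$ by at most $L\delta_j$ in the retained block, $2L\delta_j$ in the linearized block, and $\delta_j/\mu_j$ in the proximal term. Hence $s(z^j)\le b\delta_j$. □

**Theorem 4.1.** *Under the hypotheses of Lemma 4.1, let $F$, $\mathcal X$ and $K$ be as in Theorem 2.1, and put*
$$C=88\,KR\,\mu_{\max}\Big(3L+\frac1{\mu_{\min}}\Big)^2.$$
*Then, for all $\epsilon>0$ and $k\ge1$, Algorithm 2 satisfies*
$$\#\{j\ge1:\ s(z^j)>\epsilon\}\le\frac C\epsilon,\qquad\min_{1\le j\le k}s(z^j)\le\frac Ck.$$

*Proof.* The first claim follows from Lemmas 4.1 and 2.2(b). It implies the second as in Theorem 3.1. □

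The order in which the models are used plays no role. The theorem therefore also covers the skipping and partial linearization variants of [2, Section 4.1].

**Example 4.1.** For Example 1.1 with $n$ assets, we have $h=0$ and $f\le3^n$. Thus $K=2^{O(n)}$, independently of $\Sigma$ and of the bounds on the weights. The proofs use only the faces whose relative interiors contain an iterate. If the bounds stay inactive, we may take $f=1$, and then $K=O(n^{2m+2})$ for a fixed number $m$ of groups.

### 4.1 Objectives that are not polynomial

Following Yomdin [18], we pass to smooth functions by local Taylor approximation. No Łojasiewicz inequality is assumed, and none need hold.

**Theorem 4.2.** *Let Assumption 2.2 hold, together with the hypotheses of Lemma 3.1 or Lemma 4.1. Suppose that the objective $F(x)$ is of class $C^p$ near $\mathcal B$, where $p\ge2$, and that $\|\nabla^pF\|\le M$ on $\mathcal B$. Then*
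$$\#\{j\ge2:\ s(z^j)>\epsilon\}\le C'\epsilon^{-1-\frac{n-1}{p-1}}\qquad\text{for all }\epsilon>0.$$
*The constant $C'$ depends only on $n,p,M,R,a,b,f,h$ and the degrees of the $g_j$.*

*Proof.* For $0<t<4R$ put $\rho=c\,t^{1/(p-1)}$. Choose $c>0$ so small that $\rho\le R$ and $M\rho^{p-1}\le bt$ throughout this range. Cover $\mathcal B$ by at most $(3R/\rho)^n$ balls of radius $\rho$ with centers in $\mathcal B$.

On the part of one such ball that lies in $\mathcal B$, the Taylor polynomial $P$ of degree $p-1$ at its center satisfies
$$|F-P|\le bt\rho,\qquad\|\nabla F-\nabla P\|\le bt.$$
A point there with $s(x)\le2bt$ is $3bt$-stationary for $P$. By Theorem 2.1(a), the values of $P$ at such points lie in $K$ intervals of length $3bt\rho$. The values of $F$ therefore lie in $K$ intervals of length $5bt\rho$.

Lemma 2.2(a) now gives
$$\#\{j\ge2:\ t<\delta_j\le2t\}\le K\Big(\frac{3R}\rho\Big)^n\Big(5+\frac{5b\rho}{at}\Big).$$
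Since $t/\rho$ is bounded for $t<4R$, the right side is $O(\rho^{1-n}/t)=O(t^{-1-(n-1)/(p-1)})$. Sum over $t=2^i\epsilon/b$. □

The exponent is below $2$ as soon as $p>n$. For a $C^\infty$ objective, the best iterate has the rate $O(k^{-1+\eta})$ for every $\eta>0$.

### 4.2 The connection with higher-order methods

In the setting of Theorem 2.1, let $z^j\in\mathcal X\cap\mathcal B$ be any sequence with
$$F(z^{j-1})-F(z^j)\ge c\,s(z^j)^\alpha,\qquad c>0,\ \alpha>1.$$
The values $F(z^j)$ with $t<s(z^j)\le2t$ lie in $V(2t)$ and are $ct^\alpha$-separated. There are at most $K(1+2Rt^{1-\alpha}/c)$ of them. If $G$ bounds $\|\nabla F\|$ on $\mathcal B$ and $\epsilon<G$, summation gives
$$\#\{j\ge1:\ s(z^j)>\epsilon\}\le K\Big\lceil\log_2\frac G\epsilon\Big\rceil+\frac{2KR}{c(1-2^{1-\alpha})}\,\epsilon^{1-\alpha}.$$

On unconstrained problems, the successful steps of cubic regularization [14] satisfy the hypothesis with $\alpha=3/2$. Those of third-order regularization [4] satisfy it with $\alpha=4/3$. For (1.1) with a bounded initial level set, their step counts therefore improve to $O(K\epsilon^{-1/2})$ and $O(K\epsilon^{-1/3})$.

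## 5 Lower bounds

We now show that neither the exponent in (1.2) nor the growth of $K$ can be improved. Polynomials with exponentially long valleys are known: see Nesterov's Chebyshev–Rosenbrock function [10] and the examples in [5]. The Chebyshev–Rosenbrock function uses one residual per variable, and each stage doubles a frequency. To obtain a bound in terms of $m$, we use an extremal eigenvector to multiply a frequency by any integer $\omega$ with only six real equations.

**Theorem 5.1.** *For every integer $\omega\ge2$ there is $\epsilon_\omega>0$ with the following property. Let $\ell\ge1$ be an integer and let $0<\epsilon\le\epsilon_\omega/(\ell\omega^\ell)$. Then there is a problem (1.1) over a ball, with*
$$q=0,\qquad n=2(\omega+2)\ell+2,\qquad m=6\ell+2,$$
*and a starting point $x^0$, such that the following holds for the splitting (2.1).*

*Run Algorithm 1 with $\mu\le1/4$ and $\lambda^0=-\nabla_2F(x^0,x^0)$, or Algorithm 2 with all $\mu_j\le\mu\le1$. Then Assumption 2.1 holds with $L=1$ and $R=6\sqrt\ell$, and*
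$$s(z^j)>\epsilon\qquad\text{for all }j<\frac{\omega^\ell}{648\,\mu\epsilon}.$$

*Proof.* We identify $\mathbb C$ with $\mathbb R^2$ and write $\iota=\sqrt{-1}$.

*One stage.* On $\mathbb C^{\omega+1}$, the Hermitian form $\operatorname{Re}\sum_{l=0}^{\omega-1}w_{l+1}\bar w_l$ is given by half the adjacency matrix of a path. Its largest eigenvalue $\gamma=\cos(\pi/(\omega+2))$ is simple and has a positive unit eigenvector $e=(e_0,\dots,e_\omega)$. Define
$$A(w)=\frac1\gamma\sum_{l=0}^{\omega-1}w_{l+1}\bar w_l,\qquad B(w)=\frac{w_\omega\bar w_0}{e_\omega e_0}.$$

Suppose that $|u|=\|w\|=1$ and $A(w)=u$. Then the unit vector $(u^{-l}w_l)_l$ attains the largest eigenvalue, so it is a unimodular multiple of $e$. Hence $B(w)=u^\omega$.

The function
$$E(u,w,u')=(|u|^2-1)^2+(\|w\|^2-1)^2+(|u'|^2-1)^2+|A(w)-u|^2+|B(w)-u'|^2$$
has compact sublevel sets, and $u'=u^\omega$ on its zero set. By compactness there is $\tau_\omega\in(0,1]$ such that $E\le4\tau_\omega$ implies
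$$|u|,\ \|w\|,\ |u'|\in[0.9,\,1.1],\qquad\operatorname{dist}(\arg u'-\omega\arg u,\ 2\pi\mathbb Z)\le\tfrac14. \tag{5.1}$$
Decrease $\tau_\omega$ so that also $2(\omega+1)\sqrt{24\tau_\omega}\le1$.

*The problem.* The variable $x$ consists of $u_0,\dots,u_\ell\in\mathbb C$ and $w_1,\dots,w_\ell\in\mathbb C^{\omega+1}$. Put
$$\Pi(x)=\sum_{i=0}^\ell(|u_i|^2-1)^2+\sum_{i=1}^\ell\Big[(\|w_i\|^2-1)^2+|A(w_i)-u_{i-1}|^2+|B(w_i)-u_i|^2\Big],$$
$$F(x)=\sigma\big[\Pi(x)+\tau(2+\operatorname{Im}u_0)^2\big],$$
where $0<\tau\le\tau_\omega$ and $0<\sigma\le1$ are fixed below. This is a sum of $6\ell+2$ squares of real polynomials of degree at most two. We write them with symmetric matrices $M_i$. Let $\mathcal X$ and $\mathcal B$ be the balls about the origin of radii $2\sqrt\ell$ and $6\sqrt\ell$.

For $\sigma=1$, each row of the Hessian of (2.1) has $O_\omega(1)$ nonzero entries, each of size $O_\omega(\ell)$ on $\mathcal B\times\mathcal B$. So there is $C_\omega\ge1$ such that $\sigma=1/(C_\omega\ell)$ gives $L=1$. Set $\epsilon_\omega=\tau_\omega/(3C_\omega)$ and choose $\tau$ by
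$$\sigma\tau=3\omega^\ell\epsilon .$$
The assumed bound on $\epsilon$ ensures that $\tau\le\tau_\omega$.

Start at $u_i=1$ and $w_i=e$ for all $i$. Then $\Pi(x^0)=0$ and $F(x^0)=4\sigma\tau$. Assumption 2.1 holds, by Lemma 3.2 in the case of ADMM. For either method, the descent inequalities of Lemmas 3.1 and 4.1 give
$$F(z^j)\le4\sigma\tau,\qquad\sum_{j\ge1}\delta_j^2\le6\mu F(x^0)=24\mu\sigma\tau=72\mu\omega^\ell\epsilon. \tag{5.2}$$
Thus $\Pi(z^j)\le4\tau_\omega$, and (5.1) holds for every stage of every $z^j$. In particular $\|z^j\|\le1.1\sqrt{2\ell+1}<2\sqrt\ell$. Each $z^j$ is therefore interior to $\mathcal X$, and $s(z^j)=\|\nabla F(z^j)\|$.

*The gradient.* The function $\Pi$ is invariant under the rotations
$$u_i\mapsto\exp(\iota\omega^it)\,u_i,\qquad w_{i,l}\mapsto\exp(\iota l\omega^{i-1}t)\,w_{i,l}.$$
Let $v$ be their velocity at $t=0$ at an iterate. By (5.1),
$$\|v\|^2\le2(1.1)^2\sum_{i=0}^\ell\omega^{2i}\le4\omega^{2\ell}.$$
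The invariance gives
$$\langle\nabla F,v\rangle=2\sigma\tau(2+\operatorname{Im}u_0)\operatorname{Re}u_0.$$
If $|\arg u_0|\le\pi/3$, the right side is at least $0.81\sigma\tau$. In that case
$$\|\nabla F\|\ge0.4\,\sigma\tau\,\omega^{-\ell}>\epsilon. \tag{5.3}$$

*The distance traveled.* Choose real arguments $\phi_i^j$ of the coordinate $u_i$ of $z^j$, with $\phi_i^0=0$ and $|\phi_i^j-\phi_i^{j-1}|\le\pi$. Since $|u_i|\ge0.9$ at every iterate,
$$|\phi_i^j-\phi_i^{j-1}|\le2\|z^j-z^{j-1}\|\le2\delta_j.$$
By (5.2), $\delta_j\le\sqrt{24\tau_\omega}$. So $\phi_i^j-\omega\phi_{i-1}^j$ changes by at most $1$ in each step. It starts at zero and is always within $1/4$ of $2\pi\mathbb Z$, so it stays in $[-1/4,1/4]$. It follows that
$$|\phi_\ell^j-\omega^\ell\phi_0^j|\le\frac14\sum_{i=1}^\ell\omega^{\ell-i}\le\frac{\omega^\ell}4.$$

Now suppose that $s(z^k)\le\epsilon$. By (5.3), $|\phi_0^k|>\pi/3>1$, and hence $|\phi_\ell^k|\ge3\omega^\ell/4$. This forces $\sum_{j\le k}\delta_j\ge\omega^\ell/3$. The Cauchy–Schwarz inequality and (5.2) give
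$$\frac{\omega^{2\ell}}9\le k\sum_{j\le k}\delta_j^2\le72\,k\mu\omega^\ell\epsilon,$$
which is the claimed bound. □

**Corollary 5.1.** *Let either method be run as in Theorem 5.1, with $L=1$.*

*(a) Let $m\ge8$ and $n\ge2m$. For every sufficiently small $\epsilon$, there is a problem (1.1) over a ball on which reaching an $\epsilon$-stationary point takes at least*
$$\frac1{4000}\Big(\frac nm\Big)^{\lfloor(m-2)/6\rfloor}\frac R{\mu\epsilon}$$
*steps.*

*(b) For arbitrarily large values of $T=LR/\epsilon$, there is such a problem with $n,m=O(\log T)$ on which it takes $\Omega(T^2/\log^2T)$ steps.*

*Proof.* For (a), take $\ell=\lfloor(m-2)/6\rfloor$ and $\omega=\lfloor(n-2)/(2\ell)\rfloor-2$. Then $\omega\ge3n/m-3\ge3n/(2m)$, so $\omega^\ell\ge\sqrt\ell\,(n/m)^\ell$. Apply Theorem 5.1 and use $R=6\sqrt\ell$. To reach the exact sizes $m$ and $n$, add zero residuals and unused variables. The unused variables start at zero and stay there, by reflection symmetry and the uniqueness of the subproblem solutions.

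For (b), take $\omega=2$ and $\epsilon=\epsilon_2/(\ell2^\ell)$. Then $T=\Theta(\ell^{3/2}2^\ell)$, and the number of steps is $\Omega(\ell4^\ell)=\Omega(T^2/\ell^2)$. □

For a ball and $n\ge2m$, Theorem 2.1(b) gives $K\le(n/m)^{O(m)}$. Hence, for parameters of order $1/L$, $m\ge 8$ and small $\epsilon$, the worst-case complexity of both methods is
$$\Big(\frac nm\Big)^{\Theta(m)}\frac{LR}\epsilon,$$
up to absolute constant factors. For $m>n/2$ the corresponding factor is $2^{\Theta(n)}$. This follows from Theorem 2.1(a) and from Corollary 5.1(a) with $\lfloor n/2\rfloor$ equations.

## 6 Concluding remarks

On second-order least-squares problems with polynomial constraints and bounded iterates, the two methods of Bai and Scheinberg have the uniform rate $O(1/k)$, and this rate is attained. Over an affine space or a ball, the constant is polynomial in the number of unknowns when the number of equations is fixed.

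The bounds of [2] need less structure and do not depend on the dimension. They remain the better estimates until $\epsilon$ falls below a constant multiple of $\Delta/(KR)$, and Corollary 5.1(b) shows that such an initial regime is unavoidable. We have not determined the best constant in the exponent of $(n/m)^{\Theta(m)}$, the best dependence on the number of faces, or whether the exponent in Theorem 4.2 is sharp.
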